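# Bounded noise costs only a constant factor in sequential kernel learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a function in a reproducing kernel Hilbert space from a stream of samples corrupted by bounded noise. Closed-form deterministic error bounds multiply the noise level by a Lebesgue function, which is large when the sites are badly placed. We show that, once errors are accumulated along the stream, this factor can be replaced by 2 for every bounded kernel and every sequence of sites. The remaining error is at most 96 times the minimax error of the *noise-free* problem, and the model is obtained from a convex program. The factor can be lowered to 1 at a price of order $\sqrt{\log N}$ over $N$ steps, and this price is in general necessary for any factor below 2. We also identify the minimax number of large errors with the Gaussian process information gain, up to universal constants. Neither kernel ridge regression nor hard-margin support vector regression attains the guarantees of the convex program.

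## 1 Introduction

A kernel model used in robust control needs a guarantee that covers every admissible disturbance. With exact measurements, the error of the interpolant is governed by the power function $P$ and a bound $\Gamma$ on the norm of the unknown function $f$. Maddalena, Scharnhorst and Jones (2021) carried this theory over to noise bounded by $\bar\delta$. For kernel ridge regression (KRR) and hard-margin support vector regression (SVR), their inequalities yield

$$|s(x)-f(x)|\le \Gamma P(x)+\bar\delta\,\mathcal L(x)+|s(x)-\tilde s(x)|,$$

where $\tilde s$ interpolates the noisy data and $\mathcal L$ is the Lebesgue function. Because of $\mathcal L$, the bound can deteriorate as data are added, and those authors recommend quasi-uniform sampling. In a feedback loop, however, the sites are dictated by the plant.

The tightest pointwise envelopes can now be computed (Scharnhorst et al., 2023; Lahr et al., 2026), but this does not remove the amplification of noise. Even for linear functions of $d$ variables, a uniform accuracy proportional to $\bar\delta$ may require a number of samples exponential in $d$ (Du et al., 2020; Lattimore et al., 2020). For KRR, the amplification has been bounded by the square root of the information gain (Bogunovic and Krause, 2021), and by logarithmic factors for particular spectra (Maran and Szepesvári, 2026).

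A controller only suffers the errors made at the points it visits. It is therefore natural to add up the amounts by which prediction errors exceed the noise level. Dead-zone algorithms bound this sum by a multiple of $\sqrt N$, without exploiting the smoothness of the kernel (Yakubovich, 1966; Crammer et al., 2006). For finite-dimensional models, horizon-free guarantees are available in robust control (Ho et al., 2021), and in contextual search and inverse optimization (Liu et al., 2021; Cai et al., 2026; Sakaue, 2026b). A kernel version of the latter problem is treated by Sakaue (2026a), with bounds that grow with the horizon. For general classes and exact measurements, Doron-Arad et al. (2026) give an entropy integral, which need not be tight and comes without an efficient algorithm. We ask how much harder bounded noise makes the problem for a *given* kernel.

**Contributions:** We answer this question up to universal constants.

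- Theorem 1 shows that an SVR model with a log-determinant penalty has a cumulative excess error of at most 96 times the noise-free minimax error. No method can go below the noise-free value. The bound degrades linearly if the noise assumption is violated.
- Theorem 2 determines the minimax number of steps at which the excess is larger than a small tolerance.
- Theorem 3 determines, for each constant $a$, the price of replacing $\mathcal L$ by $a$. It is of order $1$ for $a\ge2$, of order $\sqrt{\log N}$ for $1\le a<2$, and of order $N$ for $a<1$.

These bounds hold along every trajectory. They do not indicate in advance at which steps the excess will occur, so they complement pointwise envelopes.

**Notation:** We write $u_+=\max(u,0)$ and $\log^+u=(\log u)_+$, and we set $\operatorname{sign}(0)=1$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the Hilbert space, and $\|\cdot\|_p$ is the $p$-norm of a sequence. The operator $g\otimes g$ maps $h$ to $\langle g,h\rangle g$. All logarithms without a subscript are natural.

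## 2 Problem setting

Let $k$ be a positive semidefinite kernel on a set $\mathcal X$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$. Put $k_x=k(x,\cdot)$, and suppose that $\kappa=\sup_x\|k_x\|$ is positive and finite. Samples

$$y_n=f(x_n)+\delta_n,\qquad n=1,\dots,N,$$

arrive one at a time. A *learner* is a deterministic rule that turns the first $n-1$ samples into a model $s_{n-1}:\mathcal X\to\mathbb R$. Sites may repeat, and both sites and noise may depend on the current model.

**Assumption 1.** The noise satisfies $|\delta_n|\le\bar\delta$ for a known $\bar\delta\ge0$.

**Assumption 2.** The ground-truth satisfies $f\in\mathcal H$ and $\|f\|\le\Gamma$ for a known $\Gamma>0$.

Even $f$ itself can miss a measurement by $\bar\delta$. We therefore study the *excess*

$$v_n=\big(|y_n-s_{n-1}(x_n)|-\bar\delta\big)_+ .$$

Under Assumption 1,

$$|s_{n-1}(x_n)-f(x_n)|\le 2\bar\delta+v_n. \tag{1}$$

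### 2.1 Power functions and log-determinants

**Definition 1.** For a list $X=(x_1,\dots,x_N)$, let $P_n$ be the distance from $k_{x_n}$ to the span of $k_{x_1},\dots,k_{x_{n-1}}$. Set

$$\Pi_q(N)=\sup_{X}\|(P_1,\dots,P_N)\|_q .$$

Thus $P_n$ is the power function of the earlier sites, evaluated at $x_n$. We have $\kappa\le\Pi_q(N)\le\kappa N^{1/q}$.

Gram–Schmidt orthonormalization of the $k_{x_n}$ gives the Newton basis $e_n$ (Müller and Schaback, 2009), where we put $e_n=0$ if $P_n=0$. It satisfies

$$e_n(x_n)=P_n,\qquad e_n(x_i)=0\quad(i<n). \tag{2}$$

A list is in *greedy order* if each $x_n$ maximizes, within the list, the distance that defines $P_n$.

**Definition 2.** For weights $w\ge0$ on a finite list $X$ with kernel matrix $K$, put $W=\operatorname{diag}(w)$ and

$$H(w)=I+\sum_iw_i\,k_{x_i}\otimes k_{x_i},\qquad G(w)=\log\det H(w)=\log\det(I+W^{1/2}KW^{1/2}).$$

For $\lambda>0$ and $t\ge0$, define

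$$\mathcal I_X(\lambda)=\sup_{w\ge0}\big\{G(w)-\lambda\|w\|_1\big\},\qquad \gamma(t)=\sup\big\{G(w): X\text{ finite},\ \|w\|_1\le t\big\}.$$

The function $G$ is concave, and concatenating lists shows that $\gamma$ is concave too. Moreover, $\gamma$ is nondecreasing and $\log(1+\kappa^2t)\le\gamma(t)\le\kappa^2t$. The next lemma relates the two definitions, with no dependence on the number of sites.

**Lemma 1.** Let $e_1,\dots,e_M$ be orthonormal. Suppose that, for $m\le M+1$ and all $x\in X$, the distance from $k_x$ to $\operatorname{span}(e_1,\dots,e_{m-1})$ is at most $\bar P_m$. If $2\bar P_{M+1}^2\le\lambda$, then

$$\mathcal I_X(\lambda)\le2\sum_{m\le M}\log^+\frac{2\bar P_m^2}{\lambda}.$$

In particular, this holds for every $\lambda$ with $\bar P_m=P_m$ when $X$ is put in greedy order.

*Proof.* The function $\chi(u)=\min\{1,\lambda^2/(4u^2)\}$ is nonincreasing and has integral $\lambda$ over $[0,\infty)$. Let $\Sigma$ multiply $e_m$ by $\chi(\bar P_m^2)$ and act as the identity on the orthogonal complement of these vectors. Fix $x\in X$, and denote the squared distances in the statement by $R_m$. Then

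$$\langle k_x,\Sigma k_x\rangle=\sum_{m\le M}\chi(\bar P_m^2)(R_m-R_{m+1})+R_{M+1}\le\int_0^{R_1}\chi\le\lambda .$$

Write $A=H(w)-I$. Since $\Sigma\preceq I$,

$$G(w)+\log\det\Sigma\le\log\det(I+\Sigma^{1/2}A\Sigma^{1/2})\le\operatorname{tr}(\Sigma A)\le\lambda\|w\|_1 .$$

The claimed bound equals $-\log\det\Sigma$. For the last assertion, use the nonzero Newton basis functions of the greedy order and $\bar P_{M+1}=0$. ∎

## 3 Building the models

Throughout this section, $1\le p<2$ and $q=2p/(2-p)$. The case $p=1$, $q=2$ corresponds to the plain sum of the excesses.

### 3.1 The noise-free benchmark

**Proposition 1.** If $\bar\delta=0$, minimum-norm interpolation satisfies $\|v\|_p\le\Gamma\Pi_q(N)$ under Assumptions 1 and 2. For every $\bar\delta\ge0$ and every learner, the supremum of $\|v\|_p$ over data satisfying these assumptions is at least $\Gamma\Pi_q(N)$.

*Proof.* The interpolant is the projection of $f$ onto the span of the earlier $k_{x_i}$. Its error at $x_n$ is therefore $P_n\langle f,e_n\rangle$. The inequalities of Hölder and Bessel give the upper bound.

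Conversely, fix sites and magnitudes $|c_n|$ with $\|c\|_2\le\Gamma$, and let $f=\sum c_ne_n$. By (2), the sign of $c_n$ can be chosen after the $n$th prediction so that $|f(x_n)-s_{n-1}(x_n)|\ge|c_n|P_n$. Take $\delta_n=\bar\delta\operatorname{sign}(f(x_n)-s_{n-1}(x_n))$. Then $v_n\ge|c_n|P_n$, and it remains to optimize over the magnitudes and the sites. ∎

The upper bound restates the identity by which Maddalena et al. (2021, Proposition 1) describe the growth of the interpolant's norm: each error is paid for by an increase in the optimal value of the fitting problem. We now construct a fitting problem that retains this property under noise.

### 3.2 Log-determinant support vector regression analysis

The learner stores some of the samples in groups $S_j$. Each group has a tolerance $\varepsilon_j>0$ and a weight $\omega_j>0$, and **sample $n$ may enter $S_j$ only if $v_n\ge\varepsilon_j$**. For a stored sample, define

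$$\sigma_i=\operatorname{sign}(y_i-s_{i-1}(x_i)),\qquad z_i(s)=\sigma_i(y_i-s(x_i))-\bar\delta .$$

Then $z_i$ is affine and $z_i(s_{i-1})=v_i$. For $\tau\in\mathbb R_{\ge0}^{S_j}$, let

$$F_j(s,\tau)=\frac4{\varepsilon_j}\sum_{i\in S_j}z_i(s)_+ +G\Big(\Big(\frac{\omega_j\tau_i}{(\varepsilon_j+|z_i(s)|)^2}\Big)_{i\in S_j}\Big)-\sum_{i\in S_j}\tau_i .$$

With the groups as they stand after step $n$, the model is

$$s_n=\arg\min_{s\in\mathcal H}J_n(s),\qquad J_n(s)=\|s\|^2+\sum_j\omega_j\max_{\tau\ge0}F_j(s,\tau). \tag{3}$$

In particular, $s_0=0$. The first term of $F_j$ is a soft-margin SVR loss, and the other two push the model away from the stored margins. This use of determinants comes from the inscribed ellipsoid and volumetric cutting-plane methods (Tarasov et al., 1988; Vaidya, 1996; Lee et al., 2015). Here the penalty is finite everywhere, and all scales share a single norm term.

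**Lemma 2.** Each $F_j$ is convex in $s$ and concave in $\tau$. Problem (3) has a unique solution, which is a weighted sum of kernels centered at the stored sites. If sample $n$ enters $S_j$, then

$$\min J_n\ge\min J_{n-1}+\omega_j/8 .$$

*Proof.* We drop the index $j$ and write $r_i(s)=\varepsilon+|z_i(s)|$ and $k_i=k_{x_i}$.

*Convexity.* Consider

$$h(z)=\frac4\varepsilon z_+-2\log(\varepsilon+|z|).$$

Both one-sided derivatives at zero equal $2/\varepsilon$, and elsewhere $h''(z)=2/(\varepsilon+|z|)^2$. Hence $h$ is convex and continuously differentiable. Expanding the determinant in principal minors gives

$$F(s,\tau)+\|\tau\|_1=\log\sum_{A\subseteq S}\det(K_A)\prod_{i\in A}(\omega\tau_i)\,\exp\Big(\sum_{i\in A}h(z_i(s))+\frac4\varepsilon\sum_{i\in S\setminus A}z_i(s)_+\Big).$$

This is a log-sum-exp of convex functions with nonnegative coefficients, so it is convex in $s$. Concavity in $\tau$ follows from that of $G$.

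Since $w_i\langle k_i,H(w)^{-1}k_i\rangle<1$, the function $F$ decreases in $\tau_i$ once $\tau_i\ge1$. The maximum over $\tau$ is thus attained in $[0,1]^S$. The objective in (3) is continuous and strongly convex, and projecting $s$ onto the span of the stored $k_i$ does not increase it. This proves the second assertion.

*Growth of the old objective.* Take $S$ and $F$ before sample $n$ is added. Let $R\ge0$ be the convex contribution of the other groups, and put

$$L(s',\tau)=\|s'\|^2+R(s')+\omega F(s',\tau).$$

We may restrict $s'$ to a finite-dimensional span and $\tau$ to $[0,1]^S$. There $L$ is continuous, convex–concave and uniformly coercive in $s'$. It therefore has a saddle point $(s,\tau)$, and necessarily $s=s_{n-1}$ and $L(s,\tau)=\min J_{n-1}$.

Write $r_i=r_i(s)$, $w_i=\omega\tau_i/r_i^2$ and $H=H(w)$. Optimality of $\tau$ gives

$$\omega\langle k_i,H^{-1}k_i\rangle\le r_i^2,\qquad w_i\langle k_i,H^{-1}k_i\rangle=\tau_i. \tag{4}$$

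For any $s'=s+\Delta\in\mathcal H$, define $u_i=|\Delta(x_i)|/r_i$, and define $\rho\ge0$ by

$$\omega\rho^2=\langle\Delta,H\Delta\rangle=\|\Delta\|^2+\omega\sum_i\tau_iu_i^2 .$$

By (4) and the Cauchy–Schwarz inequality, $u_i\le\rho$ for all $i\in S$.

The minor expansion also shows that $\theta\mapsto G((w_ie^{\theta_i})_i)$ is smooth and convex. By (4), its gradient at zero is $\tau$. Apply its tangent inequality with $\theta_i=-2\log(r_i(s')/r_i)$. This shows that $L(\cdot,\tau)$ lies above the convex function

$$\underline L(s')=\Big[\|s'\|^2+\omega\sum_i\tau_ih(z_i(s'))\Big]+\Big[R(s')+\frac{4\omega}\varepsilon\sum_i(1-\tau_i)z_i(s')_+\Big]+\text{const},$$

with a difference that is $O(\|\Delta\|^2)$ as $\Delta\to0$. Since $s$ minimizes $L(\cdot,\tau)$, all directional derivatives of $\underline L$ at $s$ are nonnegative. The second bracket is convex. Consequently, $\underline L(s')-\underline L(s)$ is at least the first-order Taylor remainder of the first bracket.

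Let $\phi(u)=u-\log(1+u)$. Integrating $h''(z_i(s)+t)\ge2/(r_i+|t|)^2$ twice shows that the remainder of $h$ is at least $2\phi(u_i)$. The ratio $2\phi(u)/u^2$ is decreasing and at most one. Hence

$$L(s',\tau)-\min J_{n-1}\ge\|\Delta\|^2+2\omega\sum_i\tau_i\phi(u_i)\ge2\omega\phi(\rho). \tag{5}$$

*Adding the sample.* Let $H'=H\big((\omega\tau_i/r_i(s')^2)_{i\in S}\big)$, and define $\beta\ge0$ by $\beta^2=\omega\langle k_n,H'^{-1}k_n\rangle/r_n(s')^2$. In the new maximum, keep $\tau$ and try $\tau_n\in\{0,1/2\}$. The matrix determinant lemma and (5) give

$$\frac{J_n(s')-\min J_{n-1}}\omega\ge2\phi(\rho)+\frac4\varepsilon z_n(s')_+ +\Big(\log\big(1+\tfrac12\beta^2\big)-\tfrac12\Big)_+ .$$

The first term exceeds $1/8$ if $\rho\ge2/5$. The second is at least $1/8$ if $z_n(s')\ge\varepsilon/32$. Suppose that neither case occurs. Since $z_n(s)\ge\varepsilon$,

$$|\Delta(x_n)|\ge\varepsilon-z_n(s')\ge\tfrac{31}{33}\,r_n(s').$$

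Also $r_i(s')\ge(1-\rho)r_i$ for $i\in S$, so $H'\preceq(1-\rho)^{-2}H$. By the Cauchy–Schwarz inequality,

$$|\Delta(x_n)|\le\langle\Delta,H'\Delta\rangle^{1/2}\langle k_n,H'^{-1}k_n\rangle^{1/2}\le\frac{\rho}{1-\rho}\,\beta\,r_n(s')\le\tfrac23\,\beta\,r_n(s').$$

Thus $\beta>1.4$, and the third term exceeds $\log1.98-1/2>1/8$. ∎

For $g\in\mathcal H$, write $v_n(g)=(|y_n-g(x_n)|-\bar\delta)_+$, so that $z_i(g)_+\le v_i(g)$. The arguments $w_i$ of $G$ in $F_j$ satisfy $\tau_i\ge w_i\varepsilon_j^2/\omega_j$. Summing Lemma 2 over the stored samples and using $\min J_N\le J_N(g)$, we obtain for arbitrary data

$$\frac18\sum_j\omega_j|S_j|\le\|g\|^2+4\sum_j\frac{\omega_j}{\varepsilon_j}\sum_{i\in S_j}v_i(g)+\sum_j\omega_j\,\mathcal I_X\Big(\frac{\varepsilon_j^2}{\omega_j}\Big). \tag{6}$$

**Theorem 1.** Let $\Pi\ge\Pi_q(N)$ and $\eta=\frac12\Gamma^{2-p}\Pi^{-p}$. Use model (3) with $\varepsilon_j=2^j$ and $\omega_j=\eta2^{jp}$ for $j\in\mathbb Z$, and put sample $n$ in $S_j$ when $2^j\le v_n<2^{j+1}$. Then, for arbitrary data and every $g\in\mathcal H$ with $\|g\|\le\Gamma$,

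$$\|v\|_p\le96\,\Gamma\Pi+64\,\|v(g)\|_p .$$

Under Assumptions 1 and 2, for every kernel and every noise level, it follows that

$$\Gamma\Pi_q(N)\le\inf_{\text{learner}}\ \sup_{\text{data}}\|v\|_p\le96\,\Gamma\Pi_q(N).$$

*Proof.* Put $A=\sum_j2^{jp}|S_j|$, so that $\|v\|_p\le2A^{1/p}$. Divide (6) by $\eta$. The first term on the right is then at most $2(\Gamma\Pi)^p$. By Hölder's inequality, the second is at most $4A^{1-1/p}\|v(g)\|_p$.

For the third term, let $P_m$ refer to the visited sites in greedy order, and set $t_m=(2\eta P_m^2)^{1/(2-p)}$. Lemma 1 bounds this term by

$$2(2-p)\sum_m\sum_j2^{jp}\log^+\frac{t_m}{2^j}=2(2-p)\sum_m\int_0^{t_m}\sum_{2^j\le u}2^{jp}\,\frac{du}u\le\frac{2(2-p)}{p(1-2^{-p})}\sum_mt_m^p .$$

The last fraction is at most $4$, and $\sum_mt_m^p\le(2\eta\Pi^2)^{p/(2-p)}=(\Gamma\Pi)^p$. Therefore

$$A\le48(\Gamma\Pi)^p+32A^{1-1/p}\|v(g)\|_p .$$

For nonnegative numbers, $x^p\le b^p+ax^{p-1}$ implies $x\le a+b$. Hence $A^{1/p}\le48\Gamma\Pi+32\|v(g)\|_p$, which is the first claim. The second follows from $v(f)=0$ and Proposition 1. ∎

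**Remark 1.** A valid norm bound is needed only for tuning. For $p=1$, any $\eta>0$ and any $g\in\mathcal H$, the same computation gives

$$\sum_nv_n\le\frac{16}\eta\|g\|^2+128\,\eta\sum_mP_m^2+64\sum_nv_n(g),$$

where the $P_m$ involve only the visited sites. Outliers and model mismatch thus enter linearly.

**Remark 2.** Problem (3) is a convex–concave problem in at most $2n$ scalar variables, and it need not be solved exactly. Suppose that the computed model is within $\theta$ of the minimizer in norm. If samples are stored according to $(v_n-\kappa\theta)_+$, the exact minimizer still satisfies $z_n(s)\ge\varepsilon_j$. The bounds then hold for this reduced excess.

### 3.3 Analysis of the number of large errors

When only errors above a tolerance matter, a single group is enough.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. Take a supergradient $\lambda$ of $\gamma$ at $\Gamma^2/\varepsilon^2$. Use (3) with one group, of tolerance $\varepsilon$ and weight $\varepsilon^2/\lambda$, and store sample $n$ when $v_n>\varepsilon$. Over an unlimited horizon,

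$$\#\{n:v_n>\varepsilon\}\le8\,\gamma(\Gamma^2/\varepsilon^2).$$

Conversely, if $\varepsilon<\Gamma\kappa$ and $\varepsilon\le\bar\delta^2/(\Gamma\kappa)$, then every learner has at least $\gamma(\Gamma^2/\varepsilon^2)/200$ such steps on some admissible data.

*Proof.* Put $t=\Gamma^2/\varepsilon^2$. We have $\lambda>0$ because $\gamma$ is concave and unbounded. The supergradient inequality gives $\mathcal I_X(\lambda)\le\gamma(t)-\lambda t$. Now (6) with $g=f$ reads $|S|/8\le\lambda t+\mathcal I_X(\lambda)\le\gamma(t)$. The converse is proved in Appendix A. ∎

The same bound limits the number of stored samples and the number of times (3) is solved.

### 3.4 Analysis of the noise amplification

By (1), the preceding models track $f$ to within $2\bar\delta$ plus the excess. Improving on the factor 2 is a different problem, because errors between $\bar\delta$ and $2\bar\delta$ need not produce any observable excess.

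We use a Gaussian mixture that is reweighted after each sample. Related density updates appear in Paes Leme et al. (2022). The relative entropy comparison follows the method of Kakade et al. (2005).

**Lemma 3.** Fix $N$, and let $\Lambda=\lfloor\log_2N\rfloor$. There is a family of learners, indexed by $\varepsilon>0$, with the following property. For each $f$ satisfying Assumption 2 there are numbers $\rho_0,\dots,\rho_\Lambda\ge0$, independent of $\varepsilon$, such that

$$\sum_m2^m\rho_m\le23\,\Gamma\,\Pi_2(N)\sqrt{\log(2N)}.$$

Under Assumption 1, whenever $\varepsilon\ge\rho_m$, learner $\varepsilon$ has $|s_{n-1}(x_n)-f(x_n)|>\bar\delta+\varepsilon$ at no more than $71\cdot2^m$ of the $N$ steps.

*Proof.* *Splitting the space.* Choose auxiliary sites $\xi_1,\dots,\xi_N$ successively. Let $\bar P_i$ be the supremum over $\mathcal X$ of the power function of $\xi_1,\dots,\xi_{i-1}$, and pick $\xi_i$ where that function is at least $\bar P_i/2$. The $\bar P_i$ are nonincreasing, and $\sum_i\bar P_i^2\le4\Pi_2(N)^2$.

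Let $V_l=\operatorname{span}\{k_{\xi_i}:i<2^l\}$. Decompose $\mathcal H$ into the blocks $U_l=V_{l+1}\ominus V_l$ for $0\le l<\Lambda$, and $U_\Lambda=V_\Lambda^\perp$. For $l<\Lambda$ we have $\dim U_l\le2^l$. The projection $k_x^l$ of $k_x$ onto $U_l$ has norm at most $b_l:=\bar P_{2^l}$, and

$$\sum_l2^lb_l^2\le8\,\Pi_2(N)^2. \tag{7}$$

Blocks with $b_l=0$ are trivial and are omitted.

*The learner.* Let $\zeta_l$ be independent centered Gaussian processes with covariances $\langle k_x^l,k_{x'}^l\rangle/b_l^2$. Each has variance at most one. For $0\le m\le\Lambda$, put

$$\varsigma^2=\frac{\varepsilon^2}{48\log(2N)},\qquad u_{lm}=\varsigma\,2^{-|l-m|/4},\qquad t_{lm}=4^{(m-l)_+}u_{lm}.$$

Let $\mu_m$ be the law of $g=\sum_lt_{lm}\zeta_l$. Let $\mu$ be a mixture in which $\mu_m$ has weight at least $2^{-m-1}$. These laws are only integration devices, and the data remain deterministic.

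Define $\psi(u)=\operatorname{sign}(u)$ for $|u|>\bar\delta+\varepsilon/2$, and $\psi(u)=0$ otherwise. Starting from $Z_0=1$, let $s_{n-1}(x)$ be a root $c$ of

$$\mathbb E_\mu\big[Z_{n-1}\,\psi(g(x)-c)\big]=0 .$$

If $k(x,x)>0$, then $g(x)$ has no atoms, so the left side is continuous in $c$ and changes sign. Otherwise take $c=0$. With $\sigma_n=\operatorname{sign}(y_n-s_{n-1}(x_n))$, update

$$Z_n=Z_{n-1}\Big(1+\tfrac12\sigma_n\,\psi\big(g(x_n)-s_{n-1}(x_n)\big)\Big).$$

By construction $\mathbb E_\mu Z_N=1$, and hence $\mathbb E_{\mu_m}Z_N\le2^{m+1}$.

*Large errors make $Z_N$ large near $f$.* Call a step bad if its error exceeds $\bar\delta+\varepsilon$, and let $M$ be the number of bad steps. At every step,

$$\sigma_n\big(f(x_n)-s_{n-1}(x_n)\big)=|y_n-s_{n-1}(x_n)|-\sigma_n\delta_n\ge-\bar\delta .$$

At a bad step, this quantity must therefore exceed $\bar\delta+\varepsilon$.

Let $Q_m$ be the law of $g=f+\sum_lu_{lm}\zeta_l$. Its variance at any point is at most $6\varsigma^2$. The event $\sigma_n(g(x_n)-f(x_n))<-\varepsilon/2$ thus has $Q_m$-probability at most $\exp(-\varepsilon^2/(48\varsigma^2))=1/(2N)$. Outside this event, the $n$th factor of $Z_N$ is at least $1$, and it equals $3/2$ at a bad step. The factor is always at least $1/2$. Consequently,

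$$\mathbb E_{Q_m}\log Z_N\ge M\log\tfrac32-\tfrac12\log3. \tag{8}$$

*Relative entropy.* Only the values at $x_1,\dots,x_N$ matter. On these sites, $b_l\zeta_l$ is represented by a standard Gaussian vector in the span of the $k_{x_n}^l$. In dimension $D$ and for $u\le t$,

$$\mathrm{KL}\big(\mathcal N(a,u^2I)\,\|\,\mathcal N(0,t^2I)\big)\le\frac{\|a\|^2}{2t^2}+D\log\frac tu .$$

Let $f_l$ be the projection of $f$ onto $U_l$. Put $\theta_i=2^{i/4}$ for $i\ge0$ and $\theta_i=2^{7i/4}$ for $i<0$, so that $\varsigma/t_{lm}=\theta_{l-m}$. With $B_m=\sum_l\theta_{l-m}b_l\|f_l\|$, the laws of the $N$ values satisfy

$$\mathrm{KL}(Q_m\|\mu_m)\le\frac{B_m^2}{2\varsigma^2}+\sum_{l<m}2^l(m-l)\log4\le\frac{B_m^2}{2\varsigma^2}+3\cdot2^m .$$

Jensen's inequality gives $\mathbb E_{Q_m}\log Z_N\le\mathrm{KL}(Q_m\|\mu_m)+\log\mathbb E_{\mu_m}Z_N$. Together with (8), this yields

$$M\log\tfrac32\le\tfrac12\log3+4\cdot2^m+24\log(2N)\,B_m^2/\varepsilon^2 .$$

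Set $\rho_m=2^{-m/2}B_m\sqrt{\log(2N)}$. Then $\varepsilon\ge\rho_m$ implies $M\le71\cdot2^m$. Finally, $\sum_{i\in\mathbb Z}2^{-i/2}\theta_i<8$, so the Cauchy–Schwarz inequality and (7) give

$$\sum_m2^{m/2}B_m\le8\sum_l2^{l/2}b_l\|f_l\|\le8\sqrt8\,\Gamma\,\Pi_2(N).\qquad∎$$

We can now price every replacement of the Lebesgue function by a constant $a$. Define

$$\mathcal R_N(a)=\sup_{\mathcal X,k,\Gamma,\bar\delta}\ \inf_{\text{learner}}\ \sup_{\text{data}}\ \frac{\sum_{n\le N}\big(|s_{n-1}(x_n)-f(x_n)|-a\bar\delta\big)_+}{\Gamma\,\Pi_2(N)},$$

where the data obey Assumptions 1 and 2. By Proposition 1, the denominator is the noise-free minimax error of the same kernel.

**Theorem 3.** There are universal constants $c,C>0$ such that, for all $N\ge1$:

1. If $a\ge2$, then $1\le\mathcal R_N(a)\le96$.
2. If $1\le a<2$, then $c(2-a)^2\sqrt{\log(2N)}\le\mathcal R_N(a)\le C\sqrt{\log(2N)}$.
3. If $0\le a<1$, then $(1-a)N\le\mathcal R_N(a)\le N$.

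*Proof.* Part 1 follows from (1), Theorem 1, and Proposition 1 with $\bar\delta=0$.

In part 3, the zero model gives the upper bound. For the lower bound, take a one-point domain with $k=\Gamma=\bar\delta=1$, and report $y_n=0$ throughout. Both $f=1$ and $f=-1$ are admissible, and their numerators add up to at least $2(1-a)N$.

*Upper bound in part 2.* It suffices to treat $a=1$. We combine scales in the manner of Lepski (1991). Put $\varepsilon_j=2^{-j}\Gamma\kappa$ for $0\le j\le\Lambda+1$. At the current site, let $\hat y^j$ be the prediction of learner $\varepsilon_j$ from Lemma 3, except that $\hat y^0=0$. Let $I_j=[\hat y^j-\varepsilon_j,\hat y^j+\varepsilon_j]$. Start from $\hat y^{\Lambda+1}$, project successively onto $I_\Lambda,\dots,I_0$, and predict the result.

Say that $j$ *fails* if $I_j$ misses $E=[f(x_n)-\bar\delta,f(x_n)+\bar\delta]$. Index $0$ never fails. Projection onto an interval that meets $E$ does not increase the distance to $E$, since it moves a point toward a point of $E$ without passing it. If none of $0,\dots,j$ fails, the prediction is therefore within $2\varepsilon_j$ of $E$. Writing $M_j$ for the number of failures of $j$, we find that the numerator is at most

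$$2N\varepsilon_{\Lambda+1}+4\sum_{j\ge1}\varepsilon_jM_j\le2\Gamma\kappa+4\sum_{j\ge1}\varepsilon_jM_j .$$

Let $m(j)$ be the least $m$ with $\rho_m\le\varepsilon_j$, or $\Lambda+1$ if there is none. In both cases $M_j\le71\cdot2^{m(j)}$. The $\varepsilon_j$ with $m(j)=m\ge1$ are smaller than $\rho_{m-1}$, so they sum to at most $2\rho_{m-1}$. Those with $m(j)=0$ and $j\ge1$ sum to at most $\Gamma\kappa$. Hence

$$\sum_{j\ge1}\varepsilon_jM_j\le71\Big(\Gamma\kappa+4\sum_m2^m\rho_m\Big).$$

Lemma 3 and $\kappa\le\Pi_2(N)$ give the claim.

*Lower bound in part 2.* Hoeffding's inequality and a union bound, applied to random sign vectors, show that for $M\ge2$ there are unit vectors

$$u_1,\dots,u_M\in\mathbb R^d,\qquad|\langle u_i,u_j\rangle|\le\alpha\quad(i\ne j),\qquad d=\lceil4\alpha^{-2}\log M\rceil. \tag{9}$$

Take $\alpha=(2-a)/20$ and $M=2^m$, where $m=\lfloor\log_2(N+1)\rfloor$. Use the linear kernel on the unit ball, for which $\Pi_2(N)\le\sqrt d$. Set $\Gamma=1$ and $\bar\delta=1/4+\alpha$.

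Run a knockout tournament among the candidates $f_i=\langle u_i,\cdot\rangle$. The match between $i$ and $j$ uses the site $x=(u_i-u_j)/2$. There $f_i(x)=-f_j(x)\in[(1-\alpha)/2,(1+\alpha)/2]$, and every other candidate has a value in $[-\alpha,\alpha]$. If the prediction is nonpositive, report $y=1/4$ and let $i$ advance. Otherwise report $y=-1/4$ and let $j$ advance.

Each label is admissible for every candidate except the loser. For the advancing candidate, the error exceeds $a\bar\delta$ by at least

$$\frac{1-\alpha}2-a\Big(\frac14+\alpha\Big)\ge\frac{2-a}8 .$$

After $M-1\le N$ matches, the champion is consistent with all labels and has won $m$ times. Fill any remaining steps with $x=0$ and $y=0$. Taking the champion as ground-truth gives $\mathcal R_N(a)\ge(2-a)m/(8\sqrt d)$, which has the stated order. ∎

## 4 Discussion

### 4.1 Comparing with KRR and SVR

Recall that hard-margin SVR returns the function of least norm that fits all past samples to within $\bar\delta$. Neither this model nor KRR can replace (3) in Theorems 1 and 2.

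**Proposition 2.** In parts 1 and 2 below, the kernel is arbitrary, $\bar\delta>0$, $\|k_x\|>0$ and $b=\min\{\bar\delta,\Gamma\|k_x\|\}$.

1. There are admissible data on which KRR has $v_n\ge b/3$ at every third step, however its regularization parameters are chosen.
2. For each $\varepsilon>0$, there are admissible data on which SVR has $v_n>\varepsilon$ at least $\lfloor b/(2\varepsilon)\rfloor$ times.
3. For even $N\ge4$, there is a problem with $\Gamma\Pi_2(N)=O(\sqrt{\log N})$ on which SVR has $\sum_nv_n\ge\sqrt N/14$.

*Proof.* See Appendix B. ∎

### 4.2 The effects of closing the loop

Consider a plant $y_n=f(x_n)+u_n+\delta_n$, where $x_n$ collects past inputs, past outputs and measured signals. To track a reference $r_n$, apply $u_n=r_n-s_{n-1}(x_n)$ and train on the pairs $(x_n,y_n-u_n)$. The tracking error equals the prediction error, so Theorem 1 gives

$$\sum_{n\le N}\big(|y_n-r_n|-\bar\delta\big)_+\le96\,\Gamma\,\Pi_2(N).$$

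No excitation condition is required, and $\bar\delta$ is the best worst-case accuracy even when $f$ is known. If $x_n$ is an arbitrary exogenous signal, every deterministic controller defines a learner through $r_n-u_n$. Proposition 1 then shows that this transient bound is optimal up to the factor 96.

### 4.3 On Gaussian processes and hyperparameters

The quantity $G(w)/2$ is the information gained about a Gaussian process from observations with noise variances $1/w_i$. Hence $\gamma/2$ is the maximal information gain of Srinivas et al. (2012), with a budget on total precision in place of a sample count. Theorem 2 gives it a deterministic minimax meaning. Huang et al. (2021) relate a different, critical information gain to the eluder dimension. The latter is infinite at small scales for the linear kernel on the unit ball of $\ell_2$, whereas there $\gamma(t)=t$.

Maddalena et al. (2021) ask which criterion should guide hyperparameter selection under bounded noise. For sequential prediction at tolerance $\varepsilon$, Theorem 2 points to $\gamma_k(\Gamma^2/\varepsilon^2)$, minimized over the pairs $(k,\Gamma)$ for which Assumption 2 holds.

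One need not know which pairs those are. Run the learner of Theorem 2 for each of $R$ candidate pairs, with equal initial weights. Predict a weighted median, and halve the weight of every candidate whose excess is above $\varepsilon$, as in Littlestone and Warmuth (1994). Whenever the median has excess above $\varepsilon$, so do candidates holding at least half of the weight. If this happens $M$ times, every valid pair satisfies $2^{-8\gamma_k(\Gamma^2/\varepsilon^2)}\le R(3/4)^M$. Therefore

$$M\le2.41\Big(8\min_{\text{valid }(k,\Gamma)}\gamma_k(\Gamma^2/\varepsilon^2)+\log_2R\Big).$$

## 5 Worked examples

We evaluate the bounds for two kernels on $[0,1]^d$. Constants in this section may depend on the kernel and on $d$.

If $m$ of the values $P_n$ of a list are at least $\theta$, the kernel matrix of the corresponding sites has determinant at least $\theta^{2m}$. Minkowski's determinant inequality and Definition 2 then give, for every $\lambda>0$,

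$$m\log(1+t\theta^2/m)\le\gamma(t)\le\lambda t+\sup_X\mathcal I_X(\lambda). \tag{10}$$

### 5.1 Matérn kernels

For smoothness $\nu>0$, the power function of a uniform grid of width $h$ is $O(h^\nu)$ (Wu and Schaback, 1993). Applying Lemma 1 to nested dyadic grids gives $\mathcal I_X(\lambda)=O(\lambda^{-d/(2\nu)})$. Hence $\gamma(t)=O(t^{d/(2\nu+d)})$. Taking $t=m/\theta^2$ in (10) shows that the $m$th largest $P_n$ of any list is $O(m^{-\nu/d})$.

Conversely, $m$ sites leave an empty cube with side of order $m^{-1/d}$. A scaled bump in that cube shows that greedy selection over the domain achieves $P_m\gtrsim m^{-\nu/d}$. By (10), $\gamma(t)\asymp t^{d/(2\nu+d)}$ for $t\ge1$.

For every noise level, Theorem 1 now gives

$$\inf_{\text{learner}}\sup_{\text{data}}\sum_{n\le N}v_n\asymp\Gamma\cdot\begin{cases}N^{1/2-\nu/d},&\nu<d/2,\\ \sqrt{\log(2N)},&\nu=d/2,\\ 1,&\nu>d/2.\end{cases}$$

A finite total excess over an unlimited horizon can thus be guaranteed exactly when $\nu>d/2$. For $\bar\delta>0$ and small $\varepsilon$, the minimax number of steps with $v_n>\varepsilon$ is of order $(\Gamma/\varepsilon)^{2d/(2\nu+d)}$.

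### 5.2 The squared-exponential kernel

For lengthscale $\ell$, the functions $e^{-\|x\|_2^2/(2\ell^2)}(x/\ell)^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). The sum of their squares over $|\alpha|\ge r$ is a Poisson tail, bounded by $(d/\ell^2)^r/r!$. Lemma 1 and (10), with $\lambda=1/t$ and $r$ of order $\log t/\log\log t$, give

$$\gamma(t)=O\big((\log t)^{d+1}/(\log\log t)^d\big).$$

In particular $\gamma(t)=O(t^{1/4})$, so (10) bounds the $m$th largest $P_n^2$ by $O(m^{-3})$. The total excess in Theorem 1 is therefore bounded independently of $N$. The model of Theorem 2 exceeds the tolerance $\varepsilon$ a number of times that is polylogarithmic in $1/\varepsilon$. By Proposition 2, SVR can do so at least a constant times $1/\varepsilon$ times.

## 6 Final remarks

For every bounded kernel, the cumulative prediction error beyond the noise level is governed by the same power function as in noise-free interpolation. A convex program attains the optimum up to a universal constant, wherever the sites fall. Relative to the ground-truth, 2 is the smallest amplification that is always available at constant cost, and 1 is the smallest for which the price is sublinear.

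Two questions remain. The learner of Lemma 3 is defined by high-dimensional integrals, and we do not know whether an amplification below 2 can be reached efficiently for all kernels. Also, the lower bound $\sqrt{\log N}$ uses linear kernels whose dimension grows with $N$, and it would be useful to characterize the fixed kernels for which this factor can be dropped.

## Appendix A. Proof of the lower bound in Theorem 2

*One site.* Suppose that $f(x)$ may still take any value in $[c-R,c+R]$, where $\varepsilon<R\le\bar\delta$. Fix $\varepsilon'$ slightly above $\varepsilon$. If the prediction is at most $c$, report $y=c+\varepsilon'+\bar\delta$. The excess is at least $\varepsilon'$, and all values in $[c+\varepsilon',c+R]$ remain admissible. Act symmetrically if the prediction exceeds $c$.

Each such step halves the sum of $\varepsilon'$ and the half-length of the interval. For $\varepsilon'$ close enough to $\varepsilon$, it can be performed $j$ times, where $j$ is the largest integer with $2^j<1+R/\varepsilon$. Since $j\ge1$, we have $2j\ge j+1$, and so

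$$j\ge\max\big\{1,\tfrac12\log_2(R/\varepsilon)\big\}. \tag{11}$$

*Many sites.* Let $t=\Gamma^2/\varepsilon^2$. By concavity, $\gamma(t/8)\ge\gamma(t)/8$. We can therefore choose a list $X$ and weights with $\|w\|_1\le t/8$ such that $D:=G(w)\ge0.12\,\gamma(t)$. It suffices to force $D/24$ large excesses.

The hypotheses give $\varepsilon<\min\{\Gamma\kappa,\bar\delta\}$, so one large excess can always be forced. We may thus assume $D\ge1$.

Put $X$ in greedy order, and set $\lambda=4D/t$ and $u_n=2P_n^2/\lambda$. Since $\mathcal I_X(\lambda)\ge D/2$, Lemma 1 gives

$$\sum_n\log^+u_n\ge D/4 .$$

Let $m_0$ be the number of indices with $u_n>1$, and put $m=\min\{m_0,\lceil D\rceil\}\le2D$. Consider $f=\sum_{n\le m}c_ne_n$ with $|c_n|\le\Gamma/\sqrt m$.

Visit the first $m$ sites in order. By (2), once $c_1,\dots,c_{n-1}$ are fixed, $f(x_n)$ ranges over an interval of half-length $R_n=\Gamma P_n/\sqrt m$, without affecting earlier values. Here $(R_n/\varepsilon)^2\ge u_n>1$. Apply the one-site strategy with $R=\sqrt{\varepsilon R_n}$, which satisfies $\varepsilon<R\le\min\{R_n,\bar\delta\}$, and then fix an admissible $c_n$.

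By (11), site $n$ produces at least $\max\{1,\frac16\log u_n\}$ large excesses. The total is at least $D$ if $m=\lceil D\rceil$, and at least $D/24$ if $m=m_0$. ∎

## Appendix B. Proof of Proposition 2

For parts 1 and 2, use only the site $x$, and let $f=bk_x/\|k_x\|^2$, so that $f(x)=b$.

*Part 1.* Repeat the noise pattern $(-\bar\delta,-\bar\delta,\bar\delta)$. Before every third step, the mean label is at most $b-\bar\delta/3\le2b/3$. The KRR prediction lies between zero and this mean. The next label is $b+\bar\delta$, so the excess is at least $b/3$.

*Part 2.* Report $y_n=\bar\delta+2n\varepsilon$ as long as $2n\varepsilon\le b$. These labels are admissible. SVR predicts $2(n-1)\varepsilon$, so $v_n=2\varepsilon$.

*Part 3.* Let $M=N/2$, and take the vectors (9) with $\alpha=1/2$. Add a unit vector $u_0$ orthogonal to $\mathbb R^d$, and put $u_{M+1}=0$. Use the linear kernel on the unit ball of $\mathbb R^{d+1}$, with $\Gamma=1$ and $\bar\delta=1/2$. Then $\Pi_2(N)\le\sqrt{d+1}=O(\sqrt{\log N})$. Identify functions with vectors, and set

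$$\theta^2=\frac1{12(M+1)},\qquad a_i=\big(\tfrac12+3i\theta^2\big)u_0+\theta u_i\qquad(1\le i\le M+1).$$

These vectors have norm at most one. For $j>i$,

$$\langle a_i,a_j\rangle-\|a_i\|^2\ge\tfrac32\theta^2-\tfrac32\theta^2=0,\qquad|\langle u_i,a_j\rangle|\le\theta/2 .$$

At step $2i-1$, present the site $a_i$ with label $\|a_i\|^2+1/2$. This sample is admissible for every $a_j$ with $j\ge i$. At step $2i$, present the site $u_i$ with label $\theta/2-1/2$. This sample is admissible for every $a_j$ with $j>i$. Hence $f=a_{M+1}$ is consistent with all the data.

After step $2i-1$, the vector $a_i$ is feasible, and every feasible $s$ satisfies $\langle a_i,s\rangle\ge\|a_i\|^2$. The SVR model is therefore $a_i$. It predicts $\theta$ at $u_i$, so $v_{2i}=\theta/2$. The total excess is at least $M\theta/2\ge\sqrt N/14$. ∎
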